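\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}
\title{The Secrecy Capacity of Binary Linear Relay-Eavesdropper Channels, with Bounds for the Gaussian MIMO Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the secrecy capacity of every binary linear relay-eavesdropper channel. The gain matrices are arbitrary, and the noises at the three receivers are jointly uniform on an arbitrary subspace. The capacity is the minimum of seven explicit rank expressions, and linear codes approach it with zero error and perfect secrecy. With log-determinants in place of ranks, the same formula approximates the secrecy capacity of the complex Gaussian channel with at most $m$ antennas per node, any nonsingular noise covariance, and gains known to all nodes. The gap is $O(m)$ bits plus an explicit penalty. The penalty is zero under fading in which the effective direct link has an independent uniform phase. For any constant channel, it is at most $4m\log(6/\delta)$ outside a fraction $\delta$ of the phases of that link.
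\end{abstract}

\section{Introduction}
A relay can protect a wireless transmission in two ways. It can forward what it hears to the destination, and it can jam the eavesdropper. These tasks compete for the destination's signal space, and the secrecy capacity depends on the best balance between them.

Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} solved the problem without a relay. Lai and El Gamal \cite{lai} introduced the four-node relay-eavesdropper channel and gave inner and outer bounds. Tang {\em et al.} \cite{tang} treated a helper that hears nothing. Xu, Ding, Dai and Leung \cite{xu} combined that scheme with noisy network coding (NNC) \cite{nnc} and obtained positive rates where the helper scheme gives zero. Bounds for larger networks appear in \cite{perron}. Capacity is known for special classes, such as certain orthogonal channels \cite{aggarwal}.

Without secrecy, the basic results on relay networks concern linear channels. The cut-set bound is exact for deterministic finite-field networks, and it is tight within a constant gap for Gaussian networks with independent noises \cite{adt,nnc}. With secrecy, the closest results known to us concern a deaf helper. Its secure degrees of freedom were found for almost all gains in \cite{xie,nafea}, and its symmetric generalized degrees of freedom in \cite{chen}. Fritschek and Wunder \cite{fw} studied its binary shift-matrix model and obtained bounds that meet for some gains.

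This paper gives counterparts of the two cut-set results for one listening relay and an eavesdropper. Theorem 1 gives the exact secrecy capacity of all binary linear channels, including those with correlated subspace noise. Theorem 2 bounds the capacity of complex Gaussian multiple-antenna (MIMO) channels with known gains, within $O(m)$ bits plus an explicit penalty. The penalty vanishes, for example, under independent Rayleigh fading with independent noises. One converse and one coding scheme prove both theorems.

Several ingredients have earlier sources. The converse develops the observation of Xie and Ulukus \cite{xie} that jamming entropy is both needed for secrecy and harmful to the destination. The scheme uses structured jamming \cite{he}, and combines it with zero-forcing as was done for the diamond channel in \cite{lee}. Forwarding a description of correlated noise appears in \cite{kim,guo}. Sorting decoding errors of a shared linear code by rank follows \cite{cf}. The use of real-linear signals on complex channels follows \cite{cjw}, and approximation outside a small set of gains follows \cite{niesen}.

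Section II gives the model. Section III states the capacity theorem and discusses special cases. Section IV treats the Gaussian channel, and Section V concludes. The proofs are in the appendices. Logarithms are binary, $(x)^+=\max(x,0)$, and $A^*$ is the conjugate transpose of $A$.

\section{The relay-eavesdropper channel}
The network consists of a source $(X_1)$, a full-duplex relay $(Y_r,X_2)$, a destination $(Y_1)$ and an eavesdropper $(Y_2)$. The message $W$ is uniform on $\lceil 2^{nR}\rceil$ values. The source computes $X_1^n$ from $W$ and private randomness. The relay computes $X_{2,i}$ from $Y_r^{i-1}$ and its own private randomness. No key is shared. The rate $R$ is achievable if the error probability at the destination and $\frac1nI(W;Y_2^n)$ can both be made to vanish. The secrecy capacity $C_s$ is the supremum of the achievable rates.

We consider the vector channels
\[
Y_r=SX_1+Z_r,\qquad Y_t=A'_tX_1+B_tX_2+Z'_t,\quad t=1,2,
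\]
where $(Z_r,Z_1',Z_2')$ is i.i.d.\ over time. The channel is {\em binary linear} if it is defined over $\F_2$ and the noise triple is uniform on a subspace, possibly $\{0\}$. This covers such channels over every $\F_{2^k}$. The channel is {\em Gaussian} if it is defined over $\mathbb C$ and the noise triple is circularly symmetric Gaussian with nonsingular covariance.

In both cases $Z_t'=F_tZ_r+Z_t$ for some matrix $F_t$, with $Z_t$ independent of $Z_r$. Putting $A_t=A'_t-F_tS$ gives the normal form
\begin{equation}\label{model}
Y_r=SX_1+Z_r,\qquad Y_t=A_tX_1+B_tX_2+F_tY_r+Z_t .
\end{equation}
We call $A_1$ the {\em effective direct link}. For independent noises, $F_t=0$ and $A_1$ is the physical link. Dependence between $Z_1$ and $Z_2$ affects neither reliability nor secrecy.

In the binary case $Z_t$ is uniform on a subspace, and the coset of $Y_t$ modulo that subspace is a sufficient statistic. We therefore take $Z_1=Z_2=0$, with $Z_r$ uniform on a subspace $\mathcal Z$. In the Gaussian case we whiten the outputs, so that $Z_r,Z_1,Z_2$ are $\mathcal{CN}(0,I)$.

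\section{The binary linear channel}
\subsection{Secrecy capacity}
Some definitions are needed first. Let $\Pi$ be a projection with kernel $\mathcal Z$. For $\xi=(x_1,x_2,z)$ with $z\in\mathcal Z$, define the linear maps
\begin{equation}\label{forms}
\begin{gathered}
y_t=A_tx_1+B_tx_2+F_t(Sx_1+z),\qquad v=\Pi Sx_1,\\
p=A_1x_1,\qquad q=y_1-p,\qquad u=B_1x_2 \bmod L,
\end{gathered}
\end{equation}
where $L=F_1\mathcal Z$. Put $M=\operatorname{Im}B_1+L$.

For a list $o$ of linear maps, let $K(o)$ be their common kernel. Write $\Gamma(f|o)=f(K(o))$, $|\Gamma|=\dim\Gamma$, and $\rho(f|o)=|\Gamma(f|o)|$. Define the subspaces
\begin{equation}\label{spaces}
G=\Gamma(y_1|y_2),\quad P=\Gamma(p|y_2,v),\quad J=\Gamma(q|y_2,v),\quad P_0=\Gamma(p|y_2,v,q),
\end{equation}
and the numbers
\begin{equation}\label{numbers}
\begin{gathered}
s=\rho(v|y_2),\qquad s_1=\rho(v|y_2,u),\qquad s_0=\rho(q|y_2,u,v),\\
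\sigma=s_0+s_1-|L|,\qquad g=\min\{|P_0|,\ |P_0+M|-|L|\}.
\end{gathered}
\end{equation}
Finally, let
\begin{equation}\label{rate}
R^\star=\min\left\{\begin{array}{c}
|G|,\qquad |G+M|-|L|,\qquad s+|P|,\\[2pt]
s+|P_0+J|,\qquad \sigma+|P_0+M|,\\[2pt]
\frac12\big(s+g+|G+J|\big),\qquad \frac12\big(\sigma+g+|G+M|\big)
\end{array}\right\}.
\end{equation}

\begin{theorem}
Every binary linear relay-eavesdropper channel has $C_s=R^\star$. Every smaller rate is achieved by a linear code with zero error and $I(W;Y_2^n)=0$.
\end{theorem}
\begin{IEEEproof}
See Appendices A and B.
\end{IEEEproof}

The space $G$ holds the signals that reach the destination while cancelling at the eavesdropper. The relay can decode $s$ source dimensions that are hidden from the eavesdropper. Hidden source signals that the relay cannot decode arrive at the destination in $P$, and the jamming that hides them arrives in $J$. For the part $P_0$, this jamming is invisible to the destination. The relay's input and noise can occupy $M$, and the noise always occupies $L$.

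The scheme works in three stages. First, the relay splits the noise that it shares with the destination into a secret mask and a public remainder. Second, it uses this mask and fresh randomness to jam while it receives part of the message. Third, the source and relay send that part together so that it cancels at the eavesdropper. In the same block, the source sends the rest of the message under jamming, and the relay sends the public remainder. Stages of successive messages are superposed, and the destination decodes backwards.

\begin{Remark}
Gaussian elimination evaluates \eqref{rate}. Hence $C_s$ is computable in polynomial time, and it is always a multiple of $1/2$.
\end{Remark}
\begin{Remark}
The converse works over any finite field. The scheme uses the fact that $p$, $q$ and $p+q$ are the only nonzero combinations of $p$ and $q$ over $\F_2$. We do not claim equality in odd characteristic.
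\end{Remark}

\subsection{Special cases}
\subsubsection{No eavesdropper}
If $y_2=0$, then $J=M\subseteq G$, $P_0=P$, $\sigma=s$ and $|G|\le s+|P+M|$. So $R^\star=\min\{|G|-|L|,\,s+|P|\}$, which is the cut-set bound.

\subsubsection{A deaf helper}
If $S=0$ and $\mathcal Z=\{0\}$, then
\[
C_s=\min\{|G|,\ |P|,\ |P_0+J|,\ \tfrac12(|P_0|+|G+J|)\}.
\]
This settles the shift-matrix model of \cite{fw} for all gains. For example, let the direct link carry two bits and the other links three. The bounds in \cite{fw} are $1$ and $3/2$, and the capacity is $3/2$.

\subsubsection{A channel where the NNC rate is zero}
Let $Y_r=X_1$, $Y_1=X_2$ and $Y_2=X_1+X_2$ in $\F_2^m$. Then $|G|=|M|=s=m$, the spaces $P,J,P_0,L$ are zero, and $\sigma=g=0$. Thus $C_s=m/2$. The rate in \cite[Theorem 1]{xu} is zero for every choice of distributions. Indeed, each destination term there is at most the matching eavesdropper term, because $I(X_1;Y_1)=0$, $H(Y_1)\le H(Y_2)$, and $(Y_2,X_2)$ determines $X_1$.

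\section{Gaussian relay-eavesdropper channel}
Let each node have at most $m$ antennas, and pad the matrices in \eqref{model} to size $m\times m$. After scaling the gains, the power constraints read
\[
\frac1n\sum_{i=1}^n\E\|X_{t,i}\|^2\le m,\qquad t=1,2.
\]
The tuple of matrices in \eqref{model}, called the state, may be drawn i.i.d.\ over time. All four nodes know the current state, and secrecy is conditioned on the states. We assume $\E\log(1+\|A\|)<\infty$ for each matrix $A$ in the state. Constant channels are included.

\subsection{Approximate secrecy capacity}
Let $\xi$ range over $\mathbb C^{3m}$, and identify a list of linear maps with its stacked matrix. We keep \eqref{forms}--\eqref{rate}, with the replacements
\begin{gather*}
\Pi=I,\quad L=F_1F_1^*,\quad M=B_1B_1^*+L,\quad u=(I+L)^{-1/2}B_1x_2,\\
K(o)=(I+o^*o)^{-1},\quad \Gamma(f|o)=fK(o)f^*,\quad |\Gamma|=\E\log\det(I+\Gamma).
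\end{gather*}
Sums of subspaces become sums of positive semidefinite matrices. For real $\alpha$, put $P^{\alpha}=\Gamma(p+\alpha q|y_2,v)$ and $J^{\alpha}=\Gamma(\alpha p+q|y_2,v)$. Define the penalty
\begin{equation}\label{penalty}
\Delta=\sup_{-1\le\alpha\le1}\max\big\{|P|-|P^\alpha|,\ |J|-|J^\alpha|,\ |P_0+J|-|P_0+J^\alpha|\big\}\ge0 .
\end{equation}

\begin{theorem}
There is an absolute constant $\kappa$ such that every Gaussian channel as above satisfies
\[
R^\star-\Delta-\kappa m\le C_s\le R^\star+\kappa m .
\]
The penalty obeys the following bounds.
\begin{enumerate}
\item If the law of the state is invariant under $A_1\mapsto e^{\mathrm i\phi}A_1$ for all $\phi$, then $\Delta=0$.
\item Take any constant channel and any $\delta\in(0,1)$, and replace $A_1$ by $e^{\mathrm i\phi}A_1$. Then $\Delta\le4m\log(6/\delta)$ for all but a fraction $\delta$ of the phases $\phi$.
\item If $A_1^*A_1\preceq I+S^*S$ almost surely, then $\Delta\le m\log3$.
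\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendices A, B and D.
\end{IEEEproof}

\begin{Remark}
Case 1 includes independent Rayleigh links with independent noises and arbitrary path losses and powers. There the gap is $\kappa m$, with no exceptional set. Case 3 holds whenever the source-relay link is at least as strong as the effective direct link.
\end{Remark}
\begin{Remark}
The penalty is large when a real combination of $p$ and $q$ nearly cancels. This can happen for constant real gains with a weak source-relay link. Theorem 2 gives no constant gap for such channels.
\end{Remark}

\section{Conclusion}
A single rank formula gives the secrecy capacity of all binary linear relay-eavesdropper channels. Its log-determinant version gives the Gaussian MIMO secrecy capacity within $O(m)+\Delta$ bits. We leave open the channels of odd characteristic and the Gaussian channels with large $\Delta$.

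\appendices
\section{Proof of the converse parts of Theorems 1 and 2}
We treat both models together. In the binary model, $\preceq$ means inclusion. In the Gaussian model, all information quantities are conditioned on the state sequence. Constants in $O(\cdot)$ are absolute unless stated otherwise. We use the standard properties
\begin{equation}\label{basic}
\begin{gathered}
\rho(f,f'|o)=\rho(f|o)+\rho(f'|o,f),\qquad \Gamma(f|o,o')\preceq\Gamma(f|o),\\
0\le|\Gamma+\Theta|-|\Gamma'+\Theta|\le|\Gamma|-|\Gamma'|\quad\text{for }\Gamma'\preceq\Gamma .
\end{gathered}
\end{equation}

Fix a sequence of codes achieving $R$, and omit the superscript $n$ on sequences. The notation $a\lesssim b$ means $a\le b+o(n)$ in the binary model and $a\le b+O(nm)+o(n)$ in the Gaussian model. Let $\xi_i=(X_{1,i},X_{2,i},Z_{r,i})$.

\subsection{Quantized variables}
Say that data $\mathcal C$ {\em locate} a sequence $\Phi$ {\em within} $\Gamma$ if there are estimates $\hat\Phi_i$, computed from $\mathcal C_i$ and the states, such that
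\[
\Phi_i-\hat\Phi_i\in\Gamma\ \text{ (binary)},\qquad
\sum_i\E\|(I+\Gamma_i)^{-1/2}(\Phi_i-\hat\Phi_i)\|^2=O(nm)\ \text{ (Gaussian)}.
\]
In the binary model, let $[\Phi]_\Gamma$ be the coset $\Phi+\Gamma$. In the Gaussian model, let it be $(I+\Gamma)^{-1/2}\Phi$ with real and imaginary parts rounded to the nearest integers. Write $[\Phi]=[\Phi]_0$.

Clearly $[\Phi]_\Gamma$ locates $\Phi$ within $\Gamma$. If two sequences are located within $\Gamma$ and $\Gamma'$, their sum and difference are located within $\Gamma+\Gamma'$.

\begin{Lemma}\label{locate}
(a) If $\mathcal C$ locates $o(\xi)$ within $0$, then it locates $f(\xi)$ within $\Gamma(f|o)$.

(b) If $\mathcal C$ locates $\Phi$ within $\Gamma'$, then $\sum_iH([\Phi_i]\,|\,\mathcal C_i)\lesssim n|\Gamma'|$. Moreover, $\sum_iH([\Phi_i]_\Gamma|\,\mathcal C_i)\lesssim0$ whenever $\Gamma'\preceq\Gamma$.
\end{Lemma}
\begin{IEEEproof}
The binary statements follow by counting cosets, so consider the Gaussian model.

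(a) Let $\hat o=o\xi+\epsilon$ be the given estimate, and let $K=K(o)$. Then $\xi-Ko^*\hat o=K^{1/2}\psi$, where $\psi=K^{1/2}(\xi-o^*\epsilon)$. The matrix $K^{1/2}[I,\,-o^*]$ has orthonormal rows, so $\|\psi\|^2\le\|\xi\|^2+\|\epsilon\|^2$. Since $(I+fKf^*)^{-1/2}fK^{1/2}$ is a contraction, the estimate $fKo^*\hat o$ works.

(b) Add to $[\Phi_i]_\Gamma$ an independent vector uniform on the unit cube. This turns its conditional entropy into an equal differential entropy. After subtraction of $(I+\Gamma_i)^{-1/2}\hat\Phi_i$, the sum has the form
\[
(I+\Gamma_i)^{-1/2}(I+\Gamma_i+\Gamma_i')^{1/2}\psi_i,\qquad \sum_i\E\|\psi_i\|^2=O(nm).
\]
The Gaussian maximum entropy bound and concavity give $\sum_iH([\Phi_i]_\Gamma|\mathcal C_i)\lesssim n(|\Gamma+\Gamma'|-|\Gamma|)$. Both claims follow, since $|2\Gamma|\le|\Gamma|+m$.
\end{IEEEproof}

Let $V=[v(\xi)]$, and split $y_1(\xi)$ into
\[
\Phi_1=A_1X_1+F_1V,\qquad \Phi_2=B_1X_2+F_1(Y_r-V).
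\]
Define the discrete sequences
\[
Y=[\Phi_1+\Phi_2],\quad T=(V,[\Phi_1]_{P_0}),\quad U=[B_1X_2]_L,\quad Q=(U,[\Phi_2]),\quad E=[\Phi_2]_J .
\]
Here $V$, $\Phi_1$ and $T$ are functions of $X_1$, and $W-X_1-(Y,Q,E)$ is a Markov chain. The sequences $\Phi_1,\Phi_2$ differ from $p(\xi),q(\xi)$ by functions of $V$. The definitions and Lemma \ref{locate}(a) therefore give these facts:
\begin{itemize}
\item $Y_2$ locates $\Phi_1+\Phi_2$ within $G$.
\item $(Y_2,V)$ locates $\Phi_1$ within $P$ and $\Phi_2$ within $J$.
\item $(Y_2,V,Q)$ locates $\Phi_1$ within $P_0$.
\item No data are needed to locate $\Phi_2$ within $M$, or $\Phi_2-B_1X_2$ within $L$.
\end{itemize}
We use them with Lemma \ref{locate}(b) throughout. In particular $H(U|[\Phi_2])\lesssim0$, and so $H(Q|Y,X_1)\lesssim0$.

In the Gaussian model, $I(W;Y_1|Y)\le h(Y_1-Y)-h(Z_1)=O(nm)$. In the binary model, $Y=Y_1$. Fano's inequality and secrecy thus give, for every discrete $\mathcal C$,
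\begin{equation}\label{fano}
H(W|Y)\lesssim0,\qquad nR\lesssim H(W|Y_2)\le H(\mathcal C|Y_2)+H(W|\mathcal C).
\end{equation}

\subsection{The randomness of the relay}
We first show that
\begin{equation}\label{causal}
I(X_1;Q,E|V)\lesssim0,\qquad \sum_iI(X_1;Q_i|Q^{i-1},V^{i-1})\lesssim0 .
\end{equation}
Compare the true system with one in which the relay observes $V+Z_r$, so that $Y_r-V$ is replaced by $Z_r$. Given $X_1$, the two laws are equal in the binary model. In the Gaussian model their divergence is $\|SX_1-V\|^2\log e=O(nm)$.

In the second system, the law of $(Q^i,E^i)$ given $X_1$ depends only on $V^{i-1}$. A conditional mutual information $I(A;B|C)$ is at most the average divergence of the law of $B$ given $(A,C)$ from any kernel that depends only on $C$. Data processing and the chain rule for divergence now give \eqref{causal}.

Measure the relay's randomness by
\[
\beta=H(Q|X_1),\qquad \beta'=H(Q|X_1,E).
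\]
Given $(X_1,X_{2,i},Q^{i-1})$, the vector $\Phi_{2,i}$ is a translate of $F_1Z_{r,i}$. So $[\Phi_{2,i}]$ has conditional entropy $|L|$ in the binary model. In the Gaussian model this entropy is at least $|L|-O(m)$. To see this, observe $\Phi_{2,i}$ in independent unit noise. The observation reveals $|L|$ bits about $\Phi_{2,i}$, but only $O(m)$ bits once $[\Phi_{2,i}]$ is known.

The chain rule and \eqref{causal} give
\begin{equation}\label{beta}
\beta\gtrsim n|L|+\sum_iH(U_i|Q^{i-1},V^{i-1})\ge n|L| .
\end{equation}
By Lemma \ref{locate}, $\sum_iH(V_i,[\Phi_{2,i}]\,|\,U_i,Y_{2,i})\lesssim n(s_1+s_0)$. Together with \eqref{beta}, this yields $H(V,Q|Y_2)\lesssim\beta+n\sigma$. Since $H(T|V,Q,Y_2)\lesssim0$,
\begin{equation}\label{t1}
H(T|Y_2)\lesssim n\sigma+\beta .
\end{equation}
Similarly, using \eqref{causal} for the last term,
\begin{equation}\label{t2}
H(T,E|Y_2)\lesssim H(V|Y_2)+H(E|V,Y_2)+H(Q|V,E)\lesssim ns+\beta'.
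\end{equation}

\subsection{The seven bounds}
By \eqref{fano}, $H(W|\mathcal C)\lesssim H(Y|\mathcal C)-H(Y|\mathcal C,W)$. If $H(\mathcal C|X_1)\lesssim0$, then $H(Y|\mathcal C,W)\gtrsim H(Y|X_1)\gtrsim\beta$. If $H(\mathcal C|X_1,E)\lesssim0$, the same argument gives $H(Y|\mathcal C,W)\gtrsim\beta'$. Taking $\mathcal C=T$ and $\mathcal C=(T,E)$, we get
\begin{equation}\label{w1}
H(W|T)\lesssim n|P_0+M|-\beta,\qquad H(W|T,E)\lesssim n|P_0+J|-\beta'.
\end{equation}
The choice $\mathcal C=[\Phi_1+\Phi_2]_{G+M}$ satisfies the first condition, and $\mathcal C=[\Phi_1+\Phi_2]_{G+J}$ satisfies the second. Both have $H(\mathcal C|Y_2)\lesssim0$. Hence
\begin{equation}\label{w2}
nR\lesssim n|G+M|-\beta,\qquad nR\lesssim n|G+J|-\beta'.
\end{equation}

Next, let $\mathcal C$ be a function of $X_1$ that includes $V$. Then $I(W;Q|\mathcal C)\le I(X_1;Q|V)\lesssim0$, so $H(W|\mathcal C)\lesssim H(Y|\mathcal C,Q)$. This gives
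\[
H(W|V,[\Phi_1])\lesssim0,\qquad H(W|T)\lesssim n|P_0| .
\]
Combining the second bound with \eqref{beta} and \eqref{w1}, we have $H(W|T,E)\le H(W|T)\lesssim ng$.

Now apply \eqref{fano} with $\mathcal C$ equal to $Y$, $(V,[\Phi_1])$, $T$ and $(T,E)$ in turn. With \eqref{t1}--\eqref{w1}, this gives
\begin{align}
nR&\lesssim n|G|,\qquad nR\lesssim n(s+|P|),\nonumber\\
nR&\lesssim n\sigma+\min\{n|P_0+M|,\ ng+\beta\},\label{w3}\\
nR&\lesssim ns+\min\{n|P_0+J|,\ ng+\beta'\}.\label{w4}
\end{align}
These contain four terms of \eqref{rate}. The term $|G+M|-|L|$ follows from \eqref{beta} and \eqref{w2}. Adding the bounds in \eqref{w2} to \eqref{w3} and \eqref{w4}, respectively, cancels $\beta$ and $\beta'$ and gives the last two terms. Thus $nR\lesssim nR^\star$.

\section{Proof of the achievability parts of Theorems 1 and 2}
In the binary model put $\Delta=0$. Let $G'=\Gamma(y_1|y_2,v)$. By \eqref{basic},
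\begin{equation}\label{gprime}
|G+\Theta|\le s+|G'+\Theta|\quad\text{for every }\Theta .
\end{equation}
Also $G'\subseteq P+J$ in the binary model, and $G'\preceq2(P+J)$ in the Gaussian model.

{\bf Rate Allocation:} Set
\begin{gather*}
r_4=\min\{R^\star,g\},\qquad r_1=\min\{R^\star-r_4,s_1\},\qquad r_2=\min\{R^\star-r_4,s\}-r_1,\\
r_3=R^\star-r_1-r_2-r_4,\qquad r_0=\min\{r_2+r_3,s_0\},\qquad r_6=r_2+|L|-r_0 .
\end{gather*}
Let $\mu=r_3+r_6$. Since $r_2+r_3=(R^\star-r_4-s_1)^+$, we have $\mu=\max\{|L|,R^\star-r_4-\sigma\}$. We claim that
\begin{equation}\label{i1}
r_4\le|P_0|,\quad R^\star\le|G|,\quad R^\star+\mu\le|G+M|,\quad r_4+\mu\le|P_0+M|,\quad \mu\le|M|,
\end{equation}
and that, if $r_3>0$,
\begin{equation}\label{i2}
r_1+r_2=s,\quad R^\star+r_3\le|G+J|,\quad r_3+r_4\le\min\{|P|,|G'|,|P_0+J|\},\quad r_3\le|J| .
\end{equation}

If $\mu>|L|$ or $r_3>0$, then $r_4=g$. With this observation, every claim except the last in each line follows by substitution from \eqref{rate}, \eqref{gprime} and the definition of $g$.

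For the two remaining claims we may assume $r_4=g$. If $g=|P_0|$, they follow from $|P_0+\Theta|\le|P_0|+|\Theta|$. Otherwise $r_4+\mu\le|P_0+M|$ forces $\mu=|L|\le|M|$, and then $r_3\le r_0\le s_0\le|J|$.

{\bf Codebook Generation:} Each block has length $n$ and carries seven streams. Stream $\nu$ has a shape $K_\nu$, listed in Table \ref{streams}, and a codeword map $\xi_\nu=(x_{1,\nu},x_{2,\nu},z_\nu)$. Its indices form a vector space over a prime field $\F_\ell$. We ignore rounding of dimensions, which costs $o(n)$ bits. The maps are drawn independently, as follows.

In the binary model, $\ell=2$ and $\xi_\nu$ is a uniformly random linear map into $K_\nu^n$.

In the Gaussian model, $\ell$ is a large prime. Apply a uniformly random linear map into $\F_\ell^{6mn}$, and read each coordinate as a number in $\{0,\frac1\ell,\dots,\frac{\ell-1}\ell\}$. Group these numbers into vectors $\theta_1,\dots,\theta_n\in\mathbb C^{3m}$, and put $\xi_{\nu,i}=K_{\nu,i}^{1/2}\theta_i/20$. Two properties are immediate.
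\begin{itemize}
\item Each $\xi_{\nu,i}$ has norm at most $\sqrt m/8$. So does $o(\xi_{\nu,i})$ when $K_\nu=K(o)$.
\item We have $\theta(a)-\theta(a')=\theta(a-a')-\gamma$ for some {\em carry} $\gamma\in\{0,1\}^{6mn}$.
\end{itemize}
In the binary model, $o(\xi_\nu)=0$ when $K_\nu=K(o)$, and there are no carries.

\begin{table}[h]\centering
\caption{The streams of message $k$. The Gaussian shape of stream 6 is $\operatorname{diag}(0,I,I)$.}\label{streams}
\begin{tabular}{c|c|c|c}
$\nu$ & shape $K_\nu$ & indices & block\\\hline
0 & $K(y_2,u,v)$ & $w_0,\ j_0$ & $k$\\
1 & $K(y_2,u)$ & $w_1,\ j_1$ & $k$\\
2 & $K(y_2)$ & $w_2,\ j_2$ & $k+1$\\
3 & $K(y_2,v)$ & $w_3,\ j_3$ & $k+2$\\
4 & $K(y_2,v,q)$ & $w_4,\ j_4$ & $k+2$\\
5 & $K(y_2)$ & $w_5=j_5=(w_1,w_2)$ & $k+2$\\
6 & $\{x_1=0\}$ & $w_6=j_6=e$ & $k+2$
\end{tabular}
\end{table}

Consider a signal $\sum_\nu f_\nu(\xi_\nu(a_\nu))$, where the $f_\nu$ are maps from \eqref{forms}. Each stream occurs at most once, except that stream 3 occurs, if at all, as $p(\xi_3(w_3))+q(\xi_3(j_3))$. Call a tuple of index differences {\em confusable} if some two index tuples with these differences give equal signals (binary), or signals at distance at most $10\sqrt{nm}$ (Gaussian).

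Associate with each difference tuple the sum $\Gamma$ of the following terms.
\begin{itemize}
\item A stream $\nu\ne3$ with nonzero difference contributes $f_\nu(K_\nu)$ (binary) or $f_\nu K_\nu f_\nu^*$ (Gaussian).
\item If the two differences of stream 3 have rank two over $\F_\ell$, they contribute $P+J$.
\item If they have rank one, they contribute a term that depends only on their ratio. It is one of $P,J,G'$ (binary), or some $P^\alpha$ or $J^\alpha$ with $|\alpha|\le1$ (Gaussian), as specified in Appendix C.
\end{itemize}

\begin{Lemma}\label{count}
Each difference tuple is confusable with probability at most $2^{-n(|\Gamma|-\eta_0)}$. In the binary model, $\eta_0=0$. In the Gaussian model, $\eta_0=O(m)$, and the bound holds for sufficiently large $\ell$ and all state sequences in a set of probability $1-o(1)$.
\end{Lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

Let $\eta$ be any positive number in the binary model, and let $\eta=\eta_0+m$ in the Gaussian model. Streams $\nu=0,1,2$ have rates $(r_\nu-\eta)^+$. Streams 3 and 4 have rates $r_3$ and $r_4$. Stream 6 will have rate $r_6+O(\eta)$. We show that the following hold with probability $1-o(1)$.
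\begin{enumerate}
\item[(C1)] No nonzero difference is confusable for $v(\xi_1(w_1))+v(\xi_2(w_2))$.
\item[(C2)] No nonzero difference is confusable for $q(\xi_0(j_0))$.
\item[(C3)] At most $2^{n(\Delta+O(\eta))}$ differences are confusable for
\begin{equation}\label{useful}
p(\xi_3(w_3))+q(\xi_3(j_3))+p(\xi_4(w_4))+y_1(\xi_5(w_5))+y_1(\xi_6(e)).
\end{equation}
\end{enumerate}
Properties (C1) and (C2) follow from Lemma \ref{count} and the union bound, because $r_1\le s_1$, $r_1+r_2\le s$ and $r_0\le s_0$.

For (C3), sort the differences by the streams in which they are nonzero and by the rank in stream 3. The table below covers every nonzero class. Its third column bounds the exponent of the class size, up to $O(\eta)$.
\begin{center}
\begin{tabular}{c|c|c|c}
nonzero among 5, 6 & rank in stream 3 & exponent & $\Gamma$ dominates\\\hline
5 and 6 & any & $R^\star+\mu$ & $G+M$\\
5 & 2 & $R^\star+r_3$ & $G+J$\\
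5 & $\le1$ & $R^\star$ & $G$\\
6 & 2 & $R^\star+\mu-s$ & $P+J+M$\\
6 & $\le1$ & $\mu\ (+r_4)$ & $M\ (+P_0)$\\
neither & 2 & $R^\star+r_3-s$ & $P+J$\\
neither & 1 & $r_3\ (+r_4)$ & the rank-one term $(+P_0)$\\
neither & 0 & $r_4$ & $P_0$
\end{tabular}
\end{center}
The terms in parentheses are present when stream 4 has a nonzero difference. A positive rank requires $r_3>0$, so \eqref{i2} applies in that case. By \eqref{penalty} and \eqref{gprime}--\eqref{i2}, every exponent is at most $|\Gamma|+\Delta+O(\eta)$. Lemma \ref{count} and Markov's inequality give (C3).

Fix maps for which (C1)--(C3) hold with probability $1-o(1)$ over the states of a block. In the binary model they then hold surely.

The next lemma lets the relay extract a mask from noise. Let $\Omega=L^n$ in the binary model. In the Gaussian model, let
\[
\Omega=\Big\{\zeta:\ \sum_i\|(I+L_i)^{-1/2}\zeta_i\|^2\le100nm\Big\}.
\]
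\begin{Lemma}\label{split}
For all state sequences in a set of probability $1-o(1)$, there is a map $\zeta\mapsto(\hat\jmath,e')$ on $\Omega$ with the following properties.

(a) The value $\hat\jmath$ is an index of stream 0, and $e'$ takes at most $2^{n(|L|-r_0+O(\eta))}$ values.

(b) The pair $(\hat\jmath,e')$ determines $\zeta$ exactly (binary) or to distance $2\sqrt{nm}$ (Gaussian).

(c) Fix $\zeta_0$, and let $\zeta=\zeta_0+q(\xi_0(j))\in\Omega$. As $j$ varies, $(\hat\jmath-j,e')$ takes one value (binary) or at most $2^{O(nm)}$ values (Gaussian).

In the binary model the map always exists and is linear.
\end{Lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

{\bf Encoding:} Use $N$ blocks. Let $W$ consist of $N$ independent uniform messages, each of the form $(w_1,w_2,w_3,w_4)$. Let $w_0$ be the initial segment of $(w_2,w_3)$ whose length is that of an index of stream 0. It exists because $r_0\le r_2+r_3$.

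Message $k$ uses the blocks shown in Table \ref{streams}. All indices for $k\le0$ are zero, and transmission stops after block $N$. The inputs in a block are
\[
X_1=\sum_{\nu}x_{1,\nu}(w_\nu),\qquad X_2=\sum_\nu x_{2,\nu}(j_\nu).
\]
They satisfy the power constraints. Since $x_{1,6}=0$, the source does not need to know $e$. The relay draws $j_0,j_1,j_4$ independently and uniformly. We now explain how it obtains its other indices.

After each block, the relay subtracts stream 5 from $\Pi Y_r$ and decodes the current $w_1$ and $w_2$. In the binary model, streams 0, 3 and 4 and the noise contribute nothing to $\Pi Y_r$. In the Gaussian model, they contribute a vector of norm at most $5\sqrt{nm}$ with probability $1-o(1)$. By (C1), decoding succeeds surely in the first case and with probability $1-o(1)$ in the second.

We analyze the system in which the relay always has the correct indices. For fixed $N$, this changes $I(W;Y_1)$ and $I(W;Y_2)$ by $o(n)$, since the two systems agree with probability $1-o(1)$ and $H(W)$ grows linearly in $n$.

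Put $d_\nu=x_{1,\nu}(w_\nu)-x_{1,\nu}(j_\nu)$ and $b(\xi)=B_1x_2+F_1z$. At the end of block $k$, the relay computes
\begin{align}
\tilde Z_r&=Y_r-S(d_1+d_2)-\sum_\nu\big(Sx_{1,\nu}(j_\nu)+z_\nu(j_\nu)\big)\nonumber\\
&=Z_r+S(d_0+d_3+d_4)-\sum_\nu z_\nu(j_\nu),\label{shift}\\
\zeta_0&=F_1\tilde Z_r-b\big(\xi_1(w_1)-\xi_1(j_1)\big),\qquad \zeta=\zeta_0+q(\xi_0(j_0)).\label{zeta}
\end{align}
The shapes of streams 0, 3 and 4 all involve $v$. Hence $\tilde Z_r-Z_r$ lies in $\mathcal Z^n$ (binary) or has norm at most $2\sqrt{nm}$ (Gaussian). The shapes of streams 0 and 1 involve $u$. Hence $\zeta\in\Omega$ surely (binary), or whenever $\|Z_r\|\le2\sqrt{nm}$ (Gaussian).

The relay applies Lemma \ref{split} to $\zeta$. If the lemma does not apply, it takes $\hat\jmath=j_0$ and a default $e'$. For message $k$, it forms $(j_2,j_3)$ by extending $\hat\jmath$ with independent uniform symbols. After decoding $w_2$ in block $k+1$, it sets
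\[
e=(w_2-j_2,\ e').
\]
This index has rate $r_6+O(\eta)$, as required.

Substituting \eqref{shift} into \eqref{model} gives, in each block,
\begin{equation}\label{outputs}
Y_t=\sum_\nu y_t(\xi_\nu(j_\nu))+A_t\sum_\nu d_\nu+F_tS(d_1+d_2)+F_t\tilde Z_r+Z_t .
\end{equation}

{\bf Decoding:} Let $\omega_k=(w_1,w_2,w_3,w_4,j_3,e)$ be the record of message $k$. It determines that message's $w_0$, $j_2$, $\hat\jmath$ and $e'$. By \eqref{zeta} and \eqref{outputs}, the output $Y_1$ in block $k+2$ equals the signal \eqref{useful} of message $k$, plus
\[
\big\{\zeta+p(\xi_0(w_0))+y_1(\xi_1(w_1))\big\}+\big\{y_1(\xi_2(j_2))+(A_1+F_1S)d_2\big\}+q(\xi_4(j_4))+Z_1 .
\]
The record $\omega_{k+2}$ determines the first bracket, up to the error in Lemma \ref{split}(b). The record $\omega_{k+1}$ determines the second.

After subtracting both brackets, the destination has \eqref{useful} exactly (binary), or to distance $5\sqrt{nm}$ with probability $1-o(1)$ (Gaussian). By (C3), it can list at most $2^{n(\Delta+O(\eta))}$ candidates for $\omega_k$. Fano's inequality for lists and the chain rule, applied backwards in $k$, give
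\begin{equation}\label{bob}
H(W|Y_1)\le nN(\Delta+O(\eta))+nc_0+o(n).
\end{equation}
Here $nc_0$ bounds the entropy of the last two records. The constant $c_0$ depends on the channel and on $\eta$, but not on $N$.

{\bf Equivocation Computation:} Put $\tilde Z_2=Z_2+\sum_{\nu\le5}y_2(\xi_\nu(j_\nu))$. By \eqref{outputs}, $Y_2$ is a function of the states and the following data from all blocks:
\begin{enumerate}
\item the differences between each independently drawn mask symbol and the corresponding source symbol;
\item the sequences $\tilde Z_r$ and $\tilde Z_2$;
\item the carries of the differences $\xi_\nu(w_\nu)-\xi_\nu(j_\nu)$;
\item the pairs $(\hat\jmath-j_0,e')$.
\end{enumerate}
Indeed, the only differences missing from item 1 are $w_0-\hat\jmath=(w_0-j_0)-(\hat\jmath-j_0)$. So the data determine every $d_\nu$ and every $e$.

Item 1 is independent of $W$. For item 2, condition on $W$, the independently drawn masks, and item 2 in the earlier blocks. Then $(\tilde Z_r,\tilde Z_2)$ is a fixed translate of $(Z_r,Z_2)$. In the binary model, the translation does not change the law. In the Gaussian model, it costs divergence $O(nm)$. Thus items 1 and 2 together reveal nothing about $W$ (binary), or $O(Nnm)$ bits (Gaussian).

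Item 3 is empty in the binary model and has $O(Nnm)$ bits in the Gaussian model. Items 1--3 determine every $\zeta_0$. By Lemma \ref{split}(c), item 4 then has conditional entropy zero (binary) or $O(Nnm)$ (Gaussian); the default output adds only one possible value per block. Therefore
\begin{equation}\label{eve}
I(W;Y_2)=0\ \text{ (binary)},\qquad I(W;Y_2)=O(Nnm)\ \text{ (Gaussian)}.
\end{equation}

It remains to obtain a reliable and secure code. We have $H(W)\ge nN(R^\star-2\eta)-o(n)$.

In the binary model every operation is linear, so $Y_1$ is a linear function of $W$ and independent uniform bits. The message differences that the destination cannot detect form a subspace of dimension $H(W|Y_1)$. Restrict $W$ to a complement of this subspace. Decoding is then error-free, and by \eqref{eve} the law of $Y_2$ is the same for every message. Let $n\to\infty$, then $N\to\infty$, then $\eta\to0$. By \eqref{bob}, the rate tends to $R^\star$.

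In the Gaussian model, regard $N$ blocks as one use of a memoryless wiretap channel with finite input alphabet, whose outputs include the states. On such a channel, every rate below $I(W;Y_1)-I(W;Y_2)$ is achievable \cite{ck}; see \cite{bloch} for general output alphabets. Divide by $nN$, use \eqref{bob} and \eqref{eve}, and let $n\to\infty$ and then $N\to\infty$. This gives $C_s\ge R^\star-\Delta-O(m)$.

\section{Proofs of Lemmas 2 and 3}
\subsection{Proof of Lemma 2}
A uniformly random linear map sends linearly independent vectors to independent uniform vectors. In the binary model, a rank-one pair of differences has the form $(a,0)$, $(0,a)$ or $(a,a)$. These contribute $P$, $J$ and $G'$, respectively. The signal difference is thus uniform on $\Gamma^n$, which proves the claim.

In the Gaussian model, we first put the signal difference at time $i$ in the form
\begin{equation}\label{form}
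\Lambda_i\tau_i+c_i,\qquad \Lambda_i\Lambda_i^*=\Gamma_i/400 .
\end{equation}
Here $c_i$ belongs to a set of $2^{O(m)}$ vectors that does not depend on $\tau$. The vector $\tau_i$ has $O(m)$ real coordinates, all independent within and across times. Each coordinate is uniform on a grid of step at most $\ell^{-1/2}$, whose cells fill an interval $[0,\lambda)$ with $\frac12\le\lambda\le1$.

For a stream that occurs once, or for rank two, this form is immediate. The carries account for $c_i$.

For rank one, the pigeonhole principle shows that every line through the origin of $\F_\ell^2$ contains a nonzero point with integer coordinates $(a_1,a_2)$ satisfying $h=\max(|a_1|,|a_2|)\le\sqrt\ell$. Fix one such point for each line. The two differences are then $a_1a$ and $a_2a$ for some nonzero index $a$.

Each coordinate of the image of $a$ has the law of $t_0+t_1$ modulo $\ell$. Here $t_0$ is uniform on $\F_\ell$, and $t_1$ is independent and uniform on $\{0,\dots,\lfloor\ell/h\rfloor-1\}$. Condition on all the $t_0$, and put $\tau=t_1h/\ell$. The two differences of $\theta$ are $(a_1/h)\tau$ and $(a_2/h)\tau$, up to fixed offsets and integers of absolute value at most 2. This gives \eqref{form} with the contribution $\Gamma((a_1p+a_2q)/h\,|\,y_2,v)$, which is some $P^\alpha$ or $J^\alpha$.

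Suppose that $\|\Gamma_i\|\le\ell$. Spread each coordinate of $\tau_i$ uniformly over its cell to obtain $\tau_i'$. Then $\|\Lambda_i(\tau'_i-\tau_i)\|^2=O(m)$, and the density of $\tau_i'$ at $x$ is at most $2^{O(m)}\exp(-\|x\|^2/2)$. For every fixed $c$, it follows that
\[
\E\exp(-\|\Lambda_i\tau_i+c\|^2)\le2^{O(m)}\int\exp\Big(-\frac{\|\Lambda_ix+c\|^2+\|x\|^2}2\Big)dx\le\frac{2^{O(m)}}{\det(I+\Gamma_i)} .
\]
If $\|\Gamma_i\|>\ell$, we bound the expectation by 1.

The indicator of confusability is at most $\exp(100nm)\prod_i\sum_{c_i}\exp(-\|\Lambda_i\tau_i+c_i\|^2)$. So its probability is at most
\[
2^{O(nm)}\prod_{i:\ \|\Gamma_i\|\le\ell}\det(I+\Gamma_i)^{-1}.
\]
All the norms $\|\Gamma\|$ are bounded by one polynomial in the norms of the state matrices. By the moment assumption, we can choose $\ell$ so that the truncation lowers every $|\Gamma|$ by at most 1. Only finitely many $\Gamma$ occur for fixed $\ell$, so the law of large numbers completes the proof.

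\subsection{Proof of Lemma 3}
Write $q_0(j)=q(\xi_0(j))$. These points lie in $\Omega$, by the shape of stream 0.

In the binary model, $q_0$ is injective by (C2). Choose a complement of its image in $L^n$, and write $\zeta=q_0(\hat\jmath)+e'$ with $e'$ in that complement. All the claims follow.

For the Gaussian model we use Ruzsa's covering argument \cite{ruzsa}. Put $r=\sqrt{nm}$. Assume that (C2) holds and that $\sum_i\log\det(I+L_i)\le n(|L|+1)$. Choose a maximal set $\mathcal E\subset\Omega$ such that the points $c+q_0(j)$, for distinct pairs $(c,j)$ with $c\in\mathcal E$, are more than $2r$ apart. The balls of radius $r$ about these points are disjoint and lie in $3\Omega$. Comparing volumes gives
\[
(\#\mathcal E)\,2^{n(r_0-\eta)^+}\le30^{2nm}\prod_i\det(I+L_i).
\]

By maximality and (C2), each $\zeta\in\Omega$ is within $2r$ of $c+q_0(j')-q_0(j'')$ for some $c\in\mathcal E$ and some indices $j',j''$. Take the first such triple in a fixed order. Let $\hat\jmath=j'-j''$, and let $e'$ consist of $c$ and the carry of this difference. This proves (a) and (b).

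For (c), let $\zeta=\zeta_0+q_0(j)$. Fix the carry in $e'$ and the carry of $\hat\jmath-j$; there are at most $2^{12nm}$ choices. The point $c+q_0(\hat\jmath-j)$ then lies in a ball of radius $2r$ determined by $\zeta_0$. By the separation of the points, at most $3^{2nm}$ pairs $(c,\hat\jmath-j)$ are possible.

\section{Proof of the bounds on the penalty}
Fix a state and let $K=K(y_2,v)$. Replacing $A_1$ by $e^{\mathrm i\phi}A_1$ multiplies $p$ by $e^{\mathrm i\phi}$ and leaves $q,K,P,J,P_0$ unchanged. Before taking expectations, each of the three differences in \eqref{penalty} has the form
\[
D(z)=\log\det\Psi(0)\Psi(0)^*-\log\det\Psi(z)\Psi(z)^*,\qquad z=\alpha e^{\pm\mathrm i\phi}.
\]
Here $\Psi(z)=[\,I,\ \Theta^{1/2},\ (f_0+zf_1)K^{1/2}\,]$, with $\Theta\in\{0,P_0\}$ and $\{f_0,f_1\}=\{p,q\}$.

The polynomial $\chi(z)=\det\Psi(z)\Psi(0)^*$ has degree at most $m$, and $\chi(0)>0$. The Cauchy--Binet formula and the Cauchy--Schwarz inequality give $|\chi(z)|^2\le\chi(0)\det\Psi(z)\Psi(z)^*$. If $z_k$ are the roots of $\chi$, then
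\begin{equation}\label{roots}
D(z)\le-2\sum_k\log|1-z/z_k| .
\end{equation}

{\em Case 1.} By Jensen's formula, the right side of \eqref{roots} has nonpositive mean over $\phi$ for each $\alpha$. Averaging over the state gives $\Delta=0$.

{\em Case 2.} There are angles $\phi_k$ such that $|1-z/z_k|\ge|\sin(\phi-\phi_k)|$ for every real $\alpha$. The mean of $|\sin\phi|^{-1/2}$ is at most 2. By \eqref{roots} and H\"older's inequality, the mean of $2^{\sup_\alpha D/(4m)}$ over $\phi$ is at most 2. So $\sup_\alpha D$ exceeds $4m\log(6/\delta)$ for at most a fraction $\delta/3$ of the phases. A union bound over the three differences proves the claim.

{\em Case 3.} Here $P\preceq A_1(I+S^*S)^{-1}A_1^*\preceq I$. Thus $|P|\le m$ and $J\preceq2J^\alpha+2I$. It follows that $I+\Theta+J\preceq3(I+\Theta+J^\alpha)$ for $\Theta\in\{0,P_0\}$, and so $\Delta\le m\log3$.

\end{document}
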